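\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\noindent {\bf A short proof of global and superlinear convergence for nondifferentiable convex programming with a generalized Armijo line-search}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract} We give a short, self-contained convergence proof for J.~Zhang's approximate Newton method, which combines a $\phi$-regularization with a nonmonotone Armijo rule. Convexity removes the usual induction over the memory of the line-search. The superlinear rate is proved under a condition that follows either from semismoothness or from Zhang's smoothness assumption, taken on a fixed neighbourhood of the solution. If that assumption is dropped, or imposed only on shrinking neighbourhoods of the iterates, the theorem is false, and we give a counterexample in one variable.

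\section{Introduction}

A nondifferentiable convex function can be minimized by applying a Newton-type method to its Moreau--Yosida regularization. Fukushima and Qi \cite{FQ} did this with inexact evaluations. They proved global convergence, and a superlinear rate when the gradient $g$ of the regularization is semismooth and BD-regular at the solution. Zhang \cite{Z} allowed a more general regularizing term and a nonmonotone line-search. The main theorem of that paper \cite[Theorem 3]{Z} asserts two-step Q-superlinear convergence to the unique solution.

Semismoothness is not among its hypotheses. Instead, the paragraph before the theorem assumes that $\nabla g$ is Lipschitz continuous on a neighbourhood $N$ of the iterate $x^k$. This can be read in two ways. If $N$ is a fixed neighbourhood of the solution, or a ball of fixed radius about $x^k$, the theorem is true, and we prove it under a weaker assumption. If $N$ may shrink with $k$, it is false (Proposition~\ref{counter}). Thus the claim in \cite{Z} that semismoothness can simply be deleted cannot be proved. There is also a difficulty with the evaluation tolerance, which \cite{Z} halves exactly at each step: under the first reading no infinite run then satisfies the hypotheses (Remark~\ref{halving}). We allow any reduction by at least one half. This includes the original rule and makes the theorem nonvacuous.

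Our chief simplification is in the global part, for which \cite{Z} refers to earlier papers. The standard analysis of the nonmonotone rule, due to Grippo, Lampariello and Lucidi \cite{GLL}, finds indices at which the step is small and then carries this information through the whole memory by induction; see \cite[Lemma 3.7]{LMS} for a recent version. Dai \cite{D} and Jia and Wang \cite[Proposition 5.1]{JW} carry quantitative estimates through the memory. For a convex function no such propagation is needed: the worst iterate in the memory approaches a minimizer along a subsequence, and this controls all function values at once. We also use a single upper bound, of the kind found in the inexact oracles of Devolder, Glineur and Nesterov \cite{DGN}, to obtain the differentiability of the regularization, the gradient error and a lower bound on the step length.

The local estimate is the classical one of Kummer \cite{K}, Qi and Sun \cite{QS} and Qi \cite{Q}. The treatment of unit steps follows the pattern of Facchinei \cite{F} and of \cite{FQ}. The counterexample adapts Kummer's idea \cite{K} of prescribing the slopes of a Lipschitz function along a sequence; see also \cite{KK}. Our proofs use none of the results of these papers, only textbook facts about convex and Lipschitz functions.

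Section 2 describes the line-search and the regularization. Section 3 states the algorithm and proves global convergence. Section 4 treats the rate. Theorems 1--4 are numbered as their counterparts in \cite{Z}.

\section{The generalized Armijo rule and the $\phi$-regularization}

Let $f:R^n\to R$ be convex and consider
\begin{equation}\label{P}
\min_{x\in R^n} f(x).
\end{equation}

As in \cite[Section 2]{Z}, the line-search depends on constants $a,c_1>0$ and $\delta,\rho\in(0,1)$, a positive integer $M$, a function $\varphi:[0,\infty)\to[0,\infty)$, and a nonincreasing function $\psi:[0,\infty)\to(0,1)$. For a gradient estimate $v$ and a direction $d$ with $\ip vd<0$, its Armijo factor is
\[
\gamma(v,d)=\min\bigl\{\delta,\ c_1\varphi\bigl(-\ip vd/\|d\|\bigr)+\psi(\|v\|)\bigr\}.
\]
In \cite{Z}, $\varphi$ is a forcing function. We need only the bounds
\begin{equation}\label{gamma}
\min\{\delta,\psi(\|v\|)\}\le\gamma(v,d)\le\delta .
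\end{equation}

A regular function $\phi(z,x)$ in the sense of \cite[Definition 2]{Z} satisfies $\nabla_z\phi=-\nabla_x\phi$, so it depends only on $x-z$. Write $\phi(z,x)/\lambda=h(x-z)$, where $\lambda>0$ is the regularization parameter. The other requirements of that definition give $h$ the following properties.

\begin{definition}
Let $h:R^n\to[0,\infty)$ be strongly convex, vanish exactly at $0$, and have a $c$-Lipschitz gradient. The {\it $\phi$-regularization} of $f$ is
\[
F(x)=\min_z\{f(z)+h(x-z)\}.
\]
By strong convexity the minimum is attained at a unique point $p(x)$. For each $x$ and $\varepsilon\ge0$, choose $z$ with $f(z)+h(x-z)\le F(x)+\varepsilon$ and put
\[
F^a(x,\varepsilon)=f(z)+h(x-z),\qquad g^a(x,\varepsilon)=\nabla h(x-z).
\]
Thus $F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon$.
\end{definition}

\begin{proposition}\label{reg}
The function $F$ is convex and has the same infimum and minimizers as $f$. It has the $c$-Lipschitz gradient $g(x)=\nabla h(x-p(x))$. For all $x,s\in R^n$ and $\varepsilon\ge0$,
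\begin{gather}
F(x+s)\le F^a(x,\varepsilon)+\ip{g^a(x,\varepsilon)}{s}+\tfrac c2\|s\|^2,\label{upper}\\
\|g^a(x,\varepsilon)-g(x)\|^2\le2c\varepsilon.\label{error}
\end{gather}
\end{proposition}

\begin{proof}
$F$ is a partial minimum of a jointly convex function, so it is convex. Since $\inf f\le F\le f$, the infima agree and minimizers of $f$ minimize $F$. Conversely, $F(x)=\inf f$ forces $h(x-p(x))=0$, so $p(x)=x$ and $f(x)=\inf f$.

Keep the point $z$ chosen for $(x,\varepsilon)$. Then $F(x+s)\le f(z)+h(x-z+s)$, and the Lipschitz continuity of $\nabla h$ gives \eqref{upper}. Every subgradient $v$ of $F$ at $x$ therefore satisfies
\[
\ip{v-g^a(x,\varepsilon)}{s}\le\varepsilon+\tfrac c2\|s\|^2 .
\]
Taking $s=(v-g^a(x,\varepsilon))/c$ gives $\|v-g^a(x,\varepsilon)\|^2\le2c\varepsilon$. For $\varepsilon=0$ this shows that $g(x)$ is the only subgradient, hence the gradient. For general $\varepsilon$ it is \eqref{error}.

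Finally, combine $F(x+s)\ge F(y)+\ip{g(y)}{x+s-y}$ with \eqref{upper} for $\varepsilon=0$ and $s=(g(y)-g(x))/c$. We obtain
\[
\tfrac1{2c}\|g(x)-g(y)\|^2\le F(x)-F(y)-\ip{g(y)}{x-y}\le\tfrac c2\|x-y\|^2,
\]
where the last inequality is \eqref{upper} at $y$.
\end{proof}

\section{The algorithm and its global convergence}

\noindent{\bf \underline{The algorithm} \cite{Z}:}\\

\noindent{\bf Step 0} Choose $x^0\in R^n$ and $\varepsilon_0>0$. Set $k=0$.

\noindent{\bf Step 1} Put $F_k=F^a(x^k,\varepsilon_k)$ and $g_k=g^a(x^k,\varepsilon_k)$. Stop if $g_k=0$. Otherwise choose a symmetric matrix $V_k\succeq0$ and a number $\alpha_k>0$, and put
\[
B_k=V_k+\alpha_kI,\qquad d^k=-B_k^{-1}g_k,\qquad \gamma_k=\gamma(g_k,d^k).
\]

\noindent{\bf Step 2} Choose $0<\varepsilon_{k+1}\le\varepsilon_k/2$ and an integer $0\le m(k)\le\min\{k,M\}$. Let $\tau_k$ be the first $\tau$ among $a,a\rho,a\rho^2,\dots$ for which
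\begin{equation}\label{test}
F^a(x^k+\tau d^k,\varepsilon_{k+1})\le\max_{0\le j\le m(k)}F_{k-j}+\gamma_k\tau\ip{g_k}{d^k}+\varepsilon_k .
\end{equation}
Put $x^{k+1}=x^k+\tau_kd^k$, increase $k$ by one, and go to Step 1.\\

The algorithm of \cite{Z} is the case $\varepsilon_{k+1}=\varepsilon_k/2$, $m(k)\le m(k-1)+1$. As there, the convergence statements concern runs that do not stop.

\begin{proposition}\label{step}
Step 2 terminates. If $B_k\succeq bI$ with $b>0$, then
\[
\tau_k\ge\min\{a,\ 2\rho b(1-\delta)/c\}.
\]
\end{proposition}

\begin{proof}
Such a $b$ always exists, for instance $b=\alpha_k$. Since $b\|d^k\|^2\le-\ip{g_k}{d^k}$, inequality \eqref{upper} bounds the left side of \eqref{test} by
\[
F_k+\Bigl(1-\frac{c\tau}{2b}\Bigr)\tau\ip{g_k}{d^k}+\varepsilon_{k+1}.
\]
As $\gamma_k\le\delta$, the test holds whenever $0<\tau\le2b(1-\delta)/c$.
\end{proof}

We understand the uniform boundedness of eigenvalues assumed in \cite{Z} as a two-sided bound. Remark~\ref{eigen} shows that Theorem~\ref{global} needs this reading and that the main theorem holds without it.

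\begin{theorem}\label{global}
Let $f$ be bounded below, and let $bI\preceq B_k\preceq\Lambda I$ for all $k$, with $b>0$. Then every accumulation point of $\{x^k\}$ solves \eqref{P}.
\end{theorem}

\begin{proof}
Put
\[
u_k=F_k-\inf f+2\varepsilon_k>0,\qquad U_k=\max_{0\le j\le\min\{k,M\}}u_{k-j}.
\]
Since $\varepsilon_k+2\varepsilon_{k+1}\le2\varepsilon_{k-j}$, the test \eqref{test} gives
\begin{equation}\label{descent}
u_{k+1}\le U_k-\gamma_k\tau_k\|g_k\|^2/\Lambda .
\end{equation}
Hence $U_k$ decreases to a limit $U\ge0$. Taking $s=-g_k/c$ in \eqref{upper} gives $\|g_k\|^2\le2cu_k\le2cu_0$. So the steps $\tau_kd^k$ are bounded, and $\inf_k\gamma_k\tau_k>0$ by \eqref{gamma} and Proposition~\ref{step}.

Suppose $x^{k_i}\to x^*$. Choose $j_i\in\{k_i,\dots,k_i+M\}$ with $u_{j_i+1}=U_{k_i+M+1}$. Both $u_{j_i+1}$ and $U_{j_i}$ tend to $U$, so \eqref{descent} gives $g_{j_i}\to0$, and hence $d^{j_i}\to0$. The point $x^{j_i}$ is at most $M$ bounded steps from $x^{k_i}$. Passing to a subsequence, we may therefore assume $x^{j_i}\to y$. By \eqref{error}, $g(y)=0$, so $F(y)=\inf f$ by convexity. Since also $x^{j_i+1}\to y$,
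\[
U=\lim_i u_{j_i+1}=F(y)-\inf f=0 .
\]
Thus $0\le F(x^k)-\inf f\le U_k\to0$ along the whole sequence. So $x^*$ minimizes $F$, and therefore $f$.
\end{proof}

\section{Superlinear rate of convergence}

\begin{definition}
Let $\partial_Bg(x)$ be the set of limits of Jacobians $\nabla g(y^i)$, where $y^i\to x$ and $g$ is differentiable at each $y^i$. The map $g$ is {\it BD-regular} at $x$ if every matrix in $\partial_Bg(x)$ is nonsingular.
\end{definition}

We use the following mean value property. If $H$ is Lipschitz on an open ball and its Jacobian lies almost everywhere in a compact convex set $K$, then for $x,y$ in the ball
\begin{equation}\label{mv}
H(x)-H(y)=A(x-y)\quad\mbox{for some }A\in K .
\end{equation}
For smooth $H$, take for $A$ the average of the Jacobian over the segment. The general case follows by mollification and the compactness of $K$. Recall also that Lipschitz maps are differentiable almost everywhere.

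\begin{proposition}\label{bd}
Let $\bar x$ solve \eqref{P}, and let $g$ be BD-regular at $\bar x$. There is $\sigma>0$ such that, for all $x$ near $\bar x$ and all $V\in\partial_Bg(x)$,
\[
V\succeq\sigma I\qquad\mbox{and}\qquad\ip{g(x)}{x-\bar x}\ge\sigma\|x-\bar x\|^2 .
\]
\end{proposition}

\begin{proof}
Where $\nabla g$ exists it is a Hessian of the convex function $F$, so it is symmetric and $0\preceq\nabla g\preceq cI$. For some $\sigma>0$ these matrices satisfy $\nabla g\succeq\sigma I$ on an open ball about $\bar x$. Otherwise compactness would give a singular element of $\partial_Bg(\bar x)$. The first claim follows by taking limits, and the second from \eqref{mv} and $g(\bar x)=0$.
\end{proof}

\begin{theorem}\label{whole}
Assume the hypotheses of Theorem~\ref{global}. Let $\bar x$ solve \eqref{P}, and let $g$ be BD-regular at $\bar x$. Then $\bar x$ is the only solution and $x^k\to\bar x$.
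\end{theorem}

\begin{proof}
By Proposition~\ref{bd}, $\bar x$ is isolated in the convex set of minimizers, so it is the only one. Hence $F-F(\bar x)$ has a positive minimum on the unit sphere about $\bar x$, and by convexity it grows at least linearly outside that sphere. Since $F(x^k)-F(\bar x)\le u_0$, the sequence $\{x^k\}$ is bounded. By Theorem~\ref{global} its only accumulation point is $\bar x$.
\end{proof}

For the rate we use the condition
\begin{equation}\label{S}
\sup_{V\in\partial_Bg(x)}\|g(x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad(x\to\bar x).\tag{S}
\end{equation}
It is part of the usual definition of semismoothness at the zero $\bar x$ of $g$. It also holds if $g$ is $C^1$ near $\bar x$, because then $g(x)$ and $\nabla g(x)(x-\bar x)$ both equal $\nabla g(\bar x)(x-\bar x)+o(\|x-\bar x\|)$. In particular, the assumption of \cite{Z} that $\nabla g$ is Lipschitz on $N$ implies \eqref{S} when $N$ is a neighbourhood of $\bar x$. Since $x^k\to\bar x$, this covers balls of fixed radius about the iterates.

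Write $e^k=x^k-\bar x$.

\begin{theorem}\label{main}
Assume the hypotheses of Theorem~\ref{whole}, condition \eqref{S}, and
\begin{itemize}
\item[$1'$.] $\varepsilon_k=o(\|g(x^k)\|^2)$;
\item[$2'$.] $\operatorname{dist}(V_k,\partial_Bg(x^k))\to0$ and $\alpha_k\to0$;
\item[$3'$.] $\tau_k=1$ for all large $k$.
\end{itemize}
Then $x^k\to\bar x$ and $\|e^{k+1}\|=o(\|e^k\|)$. In particular $\|e^{k+2}\|=o(\|e^k\|)$, so the convergence is two-step Q-superlinear.
\end{theorem}

\begin{proof}
By Theorem~\ref{whole}, $e^k\to0$. Let $W_k\in\partial_Bg(x^k)$ be nearest to $V_k$. Then
\begin{equation}\label{newton}
B_k(e^k+d^k)=(B_k-W_k)e^k+\bigl(W_ke^k-g(x^k)\bigr)+\bigl(g(x^k)-g_k\bigr).
\end{equation}
Each term on the right is $o(\|e^k\|)$: the first by $2'$, the second by \eqref{S}, and the third by \eqref{error}, $1'$ and $\|g(x^k)\|\le c\|e^k\|$. As $B_k\succeq bI$,
\begin{equation}\label{fast}
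\|e^k+d^k\|=o(\|e^k\|).
\end{equation}
By $3'$, $e^{k+1}=e^k+d^k$ for large $k$.
\end{proof}

Condition $2'$ of \cite{Z} contains a further bound on differences of matrices in $\partial_Bg(x^k)$, which we have not needed. A tolerance based on the previous iterate gives a two-step rate for pairs of errors.

\begin{corollary}\label{lag}
In Theorem~\ref{main}, replace $1'$ by the condition $1''$: $\varepsilon_k=o(\|g(x^{k-1})\|^2)$. Then $E_k=\|e^{k-1}\|+\|e^k\|$ satisfies $E_{k+2}=o(E_k)$.
\end{corollary}

\begin{proof}
Now \eqref{newton} gives $\|e^{k+1}\|=o(E_k)$. Hence $E_{k+1}=O(E_k)$, and so $\|e^{k+2}\|=o(E_{k+1})=o(E_k)$.
\end{proof}

\begin{theorem}\label{unit}
Assume the hypotheses of Theorem~\ref{main} other than $3'$, and let $a=1$ and $\delta<1/2$. Then $3'$ holds, and so does the conclusion of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
The function $H(x)=2(F(x)-F(\bar x))-\ip{g(x)}{x-\bar x}$ is locally Lipschitz and vanishes at $\bar x$. Wherever $g$ is differentiable,
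\[
\nabla H(x)=g(x)-\nabla g(x)(x-\bar x),
\]
which is $o(\|x-\bar x\|)$ by \eqref{S}. Thus \eqref{mv} gives $H(x)=o(\|x-\bar x\|^2)$.

Estimate \eqref{fast} did not use $3'$. Together with \eqref{upper} at $\bar x$ and $1'$, it shows that for $\tau=1$ the left side of \eqref{test} is $F(\bar x)+o(\|e^k\|^2)$. Together with \eqref{error} and $1'$, it gives $\ip{g_k}{d^k}=-\ip{g(x^k)}{e^k}+o(\|e^k\|^2)$. So the right side of \eqref{test} is at least
\[
F(x^k)+\delta\ip{g_k}{d^k}=F(\bar x)+(\tfrac12-\delta)\ip{g(x^k)}{e^k}+o(\|e^k\|^2).
\]
By Proposition~\ref{bd}, $\ip{g(x^k)}{e^k}\ge\sigma\|e^k\|^2$ for large $k$. Hence the first trial step $\tau=1$ is eventually accepted.
\end{proof}

This completes the convergence proof. The rest of the section justifies our reading of the hypotheses of \cite{Z}.

\begin{remark}[Eigenvalue bounds]\label{eigen}
Theorem~\ref{global} fails if only $0\prec B_k\preceq\Lambda I$ is assumed. Take $f=h=\frac12\|\cdot\|^2$ on $R^2$, with exact evaluations and $x^0\ne0$, so that $g_k=x^k/2$. Any direction at an acute angle to $-g_k$ is a positive multiple of $-B_k^{-1}g_k$ for some $0\prec B_k\preceq I$. Let the cosine of this angle be $2^{-k-1}$. Then $\|x^{k+1}\|^2\ge(1-4^{-k-1})\|x^k\|^2$ for every step length. The iterates are bounded by \eqref{descent}, but stay away from the solution $0$.

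Theorem~\ref{main} remains true without the lower bound, and for any $\delta>0$. Indeed, \eqref{descent} still holds, so $\{x^k\}$ is bounded as in Theorem~\ref{whole}. Condition $3'$ replaces Proposition~\ref{step}. The proof of Theorem~\ref{global} then gives $g_{j_i}\to0$ and $x^{j_i}\to y=\bar x$. By $2'$ and Proposition~\ref{bd}, $B_{j_i}\succeq\sigma I/2$ for large $i$. Hence $d^{j_i}\to0$ and $U=0$ as before. So $x^k\to\bar x$ and $B_k\succeq\sigma I/2$ for all large $k$, which is enough for \eqref{fast}.
\end{remark}

\begin{remark}[Tolerances]\label{halving}
If $\varepsilon_k=2^{-k}\varepsilon_0$, then either $1'$ or $1''$ forces $2^{k/2}\|e^k\|\to\infty$. But the conclusions of Theorem~\ref{main} and Corollary~\ref{lag} imply $\|e^k\|^{1/k}\to0$. So under \eqref{S}, no infinite run with exact halving satisfies their hypotheses. For that rule the rate statements of \cite{Z} are therefore vacuously true, including its Corollary 1 and the quadratic estimate (28) that ends the proof of its Theorem 3.

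With $\varepsilon_{k+1}\le\varepsilon_k/2$ the hypotheses can be met. On $R$ take $f=h=\frac12|\cdot|^2$, exact evaluations, $x^0=a=1$, $\delta<1/2$, and
\[
V_k=\tfrac12,\qquad\alpha_k=\tfrac1{2k+2},\qquad\varepsilon_k=((k+1)!)^{-3}.
\]
Here $F(x)=x^2/4$, every unit step is accepted, and $x^k=1/(k+1)!$. This rate is superlinear but not quadratic. Identity \eqref{newton} gives a quadratic rate if, in addition to the hypotheses of Theorem~\ref{main}, $\nabla g$ is Lipschitz near $\bar x$, $\|B_k-\nabla g(x^k)\|=O(\|e^k\|)$ and $\varepsilon_k=O(\|g(x^k)\|^4)$.
\end{remark}

Finally, condition \eqref{S} cannot be omitted, even for the unmodified algorithm of \cite{Z}.

\begin{proposition}\label{counter}
Let $n=1$, $h(u)=u^2/2$, $a=1$, $0<\delta\le3/4$ and $\varepsilon_k=2^{-k}$. There are a convex function $f$ and a run with exact evaluations such that
\begin{itemize}
\item[(i)] the hypotheses of Theorem~\ref{whole} and conditions $1'$, $1''$, $2'$, $3'$ hold;
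\item[(ii)] $g'$ is constant on an open set containing all the iterates, and $\partial_Bg(x^k)=\{V_k\}$;
\item[(iii)] $|e^{k+1}|/|e^k|\to3/4$.
\end{itemize}
\end{proposition}

\begin{proof}
Take any positive $\alpha_k\to0$ and put
\[
q_k=1-\frac1{4+8\alpha_k}\in(\tfrac34,1),\qquad t_0=1,\qquad t_{k+1}=q_kt_k .
\]
Then $q_k\to3/4$ and $t_k\to0$. Let $w$ be the even function equal to $1/16$ on the middle six sevenths of each interval $[t_{k+1},t_k]$, and to $1/2$ elsewhere on $[0,\infty)$. Its mean on each of these intervals is $\frac67\cdot\frac1{16}+\frac17\cdot\frac12=\frac18$. Hence $G(x)=\int_0^xw(s)\,ds$ satisfies
\[
G(t_k)=t_k/8,\qquad G'=1/2\ \mbox{ near each }t_k .
\]
All difference quotients of $G$ lie in $[\frac1{16},\frac12]$. So $P(x)=x-G(x)$ is an increasing homeomorphism of $R$, and
\[
f(z)=\int_0^zG(P^{-1}(s))\,ds
\]
is convex, with minimizer $\bar x=0$. Since $f'(P(x))=x-P(x)$, we have $p=P$ and $g=G$. In particular $\partial_Bg(0)\subset[\frac1{16},\frac12]$, so $g$ is BD-regular at $0$.

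Start at $x^0=1$ and take $V_k=1/2$. If $x^k=t_k$, then $d^k=-t_k/(4+8\alpha_k)=t_{k+1}-t_k$. By convexity and $q_k>\delta\ge\gamma_k$,
\[
F(t_{k+1})-F(t_k)\le g(t_{k+1})d^k=q_kg_kd^k\le\gamma_kg_kd^k .
\]
So the unit step is accepted, and $x^k=t_k$ for all $k$. Lastly, $t_k\ge(3/4)^k$ gives
\[
\frac{\varepsilon_k}{g(x^{k-1})^2}\le\frac{\varepsilon_k}{g(x^k)^2}\le64\Bigl(\frac89\Bigr)^k\longrightarrow0 .\qedhere
\]
\end{proof}

By (ii), this run satisfies the additional clause in condition $2'$ of \cite{Z}, and $\nabla g$ is Lipschitz near every iterate. Yet its two-step error ratio tends to $9/16$. Thus Theorems 3 and 4 and Corollary 1 of \cite{Z} fail when $N$ may shrink. The gap is in equation (23) of that paper, where first-order remainders at varying base points are treated as uniformly small. Condition \eqref{S} supplies the missing uniformity.

\end{document}
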